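# Few Additions Suffice: The Additive Complexity of Polynomials with Binary Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

How many additions are needed to evaluate a polynomial of degree $n$ with coefficients in $\{0,1\}$ when multiplications and divisions are free? Since the work of Savage (1974), Rivest and Van de Wiele (1979), and Schnorr and Van de Wiele (1980), the answer has been known to lie between roughly $\sqrt n$ and $n/\log n$.

Our indices resemble the block indices that Dehghankar, Erfanian, and Asudeh use to multiply a vector by a fixed binary matrix. Where they have a table of subset sums, we use a table of subset products, which allows blocks of polynomial width.

Over fields of fixed positive characteristic, this settles the problem: the answer is $\Theta(\sqrt{n/\log n})$. In characteristic zero, we show that $n/\log n$ is too large by a power of $n$. There, $O(n^{3/4}\log^{3/2}n)$ additions suffice with a single division, and $O(n^{14/15}\log^{3/2}n)$ suffice with integer constants and no division. The exact exponent in characteristic zero remains open.

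## 1 Introduction

Horner's rule evaluates a polynomial of degree $n$ with $n$ additions. For generic coefficients this is optimal, however many multiplications are used (Belaga, 1958). Polynomials with coefficients in $\{0,1\}$ are the standard test of what happens when the coefficients are simple.

Their cost is classically measured in three ways (Bürgisser et al., 1997, Chapter 9). In the worst case, the total number of operations is $\Theta(n/\log n)$, and the number of nonscalar multiplications is $n^{1/2+o(1)}$. For the third measure, the number of additions and subtractions, even the exponent has been unknown. The lower bounds are $n^{1/2-o(1)}$. To our knowledge, the upper bound $O(n/\log n)$ of Savage (1974) has not been improved. Related work is reviewed in Appendix B.

Evaluating such a polynomial amounts to multiplying a vector of powers of $x$ by a fixed binary matrix. The Redundant Segment Reduction (`RSR`) method of Dehghankar et al. (2024) handles such products by cutting the matrix into blocks of $k$ columns. It groups the rows of each block into segments and consults one table of all $2^k$ patterns. That table costs about $2^k$ additions, so $k$ is logarithmic, and so is the saving.

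Our starting point is that *a table of $2^k$ products costs only $O(k)$ additions*. The subset products of the binomials $1-x^a$ can prescribe $k$ consecutive coefficients modulo an integer. In characteristic zero they leave an error, which we call the *carry*. We never compute the carry. We show that it takes few values, group polynomials with equal carries into segments, and cancel it by subtracting within a segment. This gives the following bounds.

| Setting | Previous upper bound | This paper | Lower bound |
|---|---|---|---|
| Fixed characteristic $p>0$ | $O(n/\log n)$ | $O(\sqrt{n/\log n})$ | $\Omega(\sqrt{n/\log n})$ |
| Characteristic $0$ | $O(n/\log n)$ | $O(n^{3/4}\log^{3/2}n)$ | $\Omega(\sqrt{n/\log n})$ |
| $\mathbb Z$, no division | $O(n/\log n)$ | $O(n^{14/15}\log^{3/2}n)$ | $\Omega(\sqrt{n/\log n})$ |

### 1.1 Paper Organization and Summary of Contribution

- Section 2: We state the problem and relate it to vector-binary-matrix multiplication.
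- Section 3: We build an index over a table of products and bound the number of carries.
- Section 4: We give three algorithms. `Ratio` works in characteristic zero, `Pivot` over $\mathbb Z$ without division, and `Digits` in positive characteristic.
- Section 5: We show that `Digits` is optimal up to a constant factor.

The longer proofs are in Appendix C. Advantages and limitations are discussed in Appendix D.

## 2 Preliminaries

### 2.1 Notation

We write $\log$ for the binary logarithm. Throughout, $n$ is sufficiently large and $L=\log^{3/2}n$.

Let $\mathcal P_N$ be the set of polynomials in $\mathbb Z[x]$ of degree less than $N$. For $g\in\mathbb Z[x]$, let $|g|$ be the largest absolute value of a coefficient, and let $\|g\|=\max_{|z|=1}|g(z)|$. Cauchy's formula gives $|g|\le\|g\|$. A polynomial is **binary** if its coefficients lie in $\{0,1\}$.

### 2.2 Problem Formulation

A *program* over a field $K$ starts from $x$ and the constants of $K$. Each step applies $+$, $-$, $\times$, or $\div$ to earlier results in $K(x)$. The steps $+$ and $-$ are both called *additions*, and all other steps are free. The *additive complexity* of $f$ is the least number of additions in a program that computes $f$. A *program over $\mathbb Z$* has integer constants and no division.

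**Problem 1 (Additive Complexity of Binary Polynomials).** Determine the growth of $C_K(n)$, the largest additive complexity over $K$ of a binary polynomial of degree less than $n$.

The polynomial is fixed in advance, like the weight matrix of a trained network. Preprocessing its coefficients is not charged.

### 2.3 Solution Overview

We first recover the classical bound from `RSR`.

**Proposition 2.1.** *For every field $K$, $C_K(n)=O(n/\log n)$.*

Indeed, write the coefficients of $f$ row by row in an $m\times m$ binary matrix $B$, where $m=\lceil\sqrt n\rceil$. With $\vec v=(1,x^m,x^{2m},\dots)$, we have $f=\sum_{j=0}^{m-1}(\vec v\cdot B)[j]\,x^j$. The faster variant of `RSR` forms $\vec v\cdot B$ with $O(m^2/\log m)$ additions.

To go further, we show that every polynomial is congruent, modulo a given integer, to a short sum of free products. If two polynomials have the same carry, their difference is *exactly* a short sum of free products. The algorithms `Ratio` and `Pivot` recover $f$ from such differences. In positive characteristic coefficients cannot grow, so `Digits` needs no segments and can use a larger table.

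## 3 Preprocessing: Index Construction

In this section, $N$ and $\lambda$ are integers with $1\le N\le 2n$ and $1\le\lambda\le2^n$. We represent the members of $\mathcal P_N$ modulo $\lambda$.

### 3.1 Step 1: Column Blocking

A table entry for a block of width $k$ will have degree less than $3k^2$. We therefore narrow the blocks as they approach position $N$.

**Definition 3.1 (Tapered Blocks).** Put $t_0=0$. While $t_j<N$, put

$$k_j=\max\Big\{1,\Big\lfloor\sqrt{(N-t_j)/3}\Big\rfloor\Big\},\qquad t_{j+1}=t_j+k_j .$$

Block $j$ consists of the coefficient positions $t_j,\dots,t_{j+1}-1$.

The blocks partition $\{0,\dots,N-1\}$. Since $k_j\ge\frac12\sqrt{(N-t_j)/3}$, each block lowers $\sqrt{N-t_j}$ by at least $1/(4\sqrt3)>1/7$. Hence there are at most $7\sqrt N$ blocks.

### 3.2 Step 2: The Product Table

**Definition 3.2 (Table Entry).** Let $k\ge2$. The entry of width $k$ with *pattern* $\xi\in\{0,1\}^{k-1}$ and *offset* $\omega\in\{0,1\}^{2k-1}$ is

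$$V=\prod_{a=1}^{k-1}(1-x^a)^{\xi_a}\prod_{a=1}^{2k-1}(1-x^a)^{\omega_a}.$$

The only entry of width $1$ is $V=1$.

Every entry has constant term $1$ and degree less than $\frac52k^2$. Thus $x^{t_j}V\in\mathcal P_N$ whenever $V$ has width $k_j$.

Our integer programs begin by computing all $1-x^a$ with $a<2\sqrt{2n}$. This takes $O(\sqrt n)$ additions, after which every entry is free.

**Example 3.3.** Let $k=4$ and $\omega=0$. The patterns $(1,1,0)$ and $(1,1,1)$ give

$$1-x-x^2+x^3\qquad\text{and}\qquad 1-x-x^2+x^4+x^5-x^6 .$$

Setting the third bit lowers the coefficient of $x^3$ by one and leaves the earlier coefficients unchanged. $\square$

In general, for $1\le a<k$ we have $V\equiv V_0\,(1-\xi_ax^a)\pmod{x^{a+1}}$. Here $V_0$ has constant term $1$ and depends only on $\omega,\xi_1,\dots,\xi_{a-1}$. This proves the following.

**Proposition 3.4.** *For $1\le a<k$, the coefficient of $x^a$ in $V$ equals $-\xi_a$ plus an integer that depends only on $\omega,\xi_1,\dots,\xi_{a-1}$.*

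An entry can have coefficients of size $2^{\Omega(k)}$. The offset is there to prevent this. Let $w_a=1-a/(2k)$. In a *random entry*, all bits are independent, and

$$\mathbb E\,\xi_a=\tfrac12,\qquad \mathbb E\,\omega_a=\begin{cases}w_a-\frac12& a<k,\\ w_a& k\le a<2k.\end{cases}$$

**Lemma 3.5.** *Let $k\ge2$, $0<\delta<1$, and $\tau=\ln k\cdot\sqrt{\frac{3k}{2}\ln(16k^2/\delta)}$. With probability at least $1-\delta$, a random entry of width $k$ satisfies $\|V\|\le16\sqrt k\,e^{\tau}$.*

We now combine the entries. Let $\ell=\lceil\log(4N\lambda)\rceil$, and let $\mu_i\in[0,\lambda)$ be the remainder of $2^i$ modulo $\lambda$. An **index** assigns to each block $j$ an integer $\nu_j\in[0,\lambda)$ and $\ell$ entries $V_{ij}$ of width $k_j$. Its *value* is

$$\Psi=\sum_j x^{t_j}\Big(\nu_j+\sum_{i=0}^{\ell-1}\mu_iV_{ij}\Big)\in\mathcal P_N. \tag{1}$$

The patterns of an index form a binary matrix with $\ell$ rows, cut into column blocks. As in `RSR`, each row of each block selects one table entry.

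**Theorem 3.6.** *There is an absolute constant $C\ge2$ such that the following holds with $h(N)=\lceil CN^{1/4}L\rceil$. For every $g\in\mathcal P_N$, there is a sum $\Phi_\lambda(g)$ of the values of two indices such that*

$$\Phi_\lambda(g)\equiv g\pmod\lambda\qquad\text{and}\qquad|\Phi_\lambda(g)|\le\lambda\,2^{h(N)-1}.$$

We fix one such $\Phi_\lambda(g)$ for each $N$, $\lambda$, and $g$. Note that $h(N)$ does not depend on $\lambda$.

### 3.3 Step 3: Segmentation

**Definition 3.7 (Carry and Segment).** For $g\in\mathcal P_N$ with $|g|\le\lambda$, the *carry* of $g$ is

$$\kappa_\lambda(g)=\frac{\Phi_\lambda(g)-g}{\lambda}\in\mathcal P_N .$$

An *$(N,\lambda)$-segment* consists of all such $g$ with a given carry.

By Theorem 3.6,

$$|\kappa_\lambda(g)|\le2^{h(N)-1}+1<2^{h(N)}. \tag{2}$$

#### 3.3.1 Complexity Analysis

By (1), $\Phi_\lambda(g)$ is a sum of at most $14\sqrt N(\ell+1)$ free products. By (2), each coefficient of a carry has fewer than $2^{h(N)+1}$ possible values. If $g$ and $g'$ have the same carry, then $g-g'=\Phi_\lambda(g)-\Phi_\lambda(g')$. We obtain the following.

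**Proposition 3.8.** *There are at most $2^{(h(N)+1)N}$ different $(N,\lambda)$-segments. Given the binomials, a program over $\mathbb Z$ computes any $\Phi_\lambda(g)$, or the difference of any two members of one segment, with $O(\sqrt N\log(2N\lambda))$ additions.*

## 4 Evaluation Time: Computing the Polynomial

### 4.1 `Ratio`

Let $f\in\mathcal P_n$ with $|f|\le2^b$, where $b\ge0$ is an integer. We assume $b\le\sqrt n$, since otherwise Horner's rule already meets the bound below. Put

$$N=2n,\qquad h=h(2n),\qquad R=2^{4h+5},\qquad\lambda=n2^bR .$$

Then $\lambda\le2^n$.

Consider the $R^n$ polynomials $w\in\mathcal P_n$ with coefficients in $[0,R)$. Both $w$ and $fw$ lie in $\mathcal P_N$, and $|w|,|fw|\le\lambda$. So $w$ determines a pair of $(N,\lambda)$-segments, one containing $w$ and one containing $fw$.

By Proposition 3.8, there are at most $2^{(4h+4)n}<R^n$ such pairs. Hence two distinct polynomials $w,w'$ determine the same pair. We select them during preprocessing.

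> **Algorithm 1: `Ratio` (Evaluation Time)**
>
> 1. Compute the binomials $1-x^a$.
> 2. $P\gets\Phi_\lambda(fw)-\Phi_\lambda(fw')$.
> 3. $Q\gets\Phi_\lambda(w)-\Phi_\lambda(w')$.
> 4. Return $P/Q$.

The carries cancel in lines 2 and 3. Therefore $P=f\cdot(w-w')$ and $Q=w-w'\ne0$, and the output is $f$.

#### 4.1.1 Complexity Analysis

Line 1 uses $O(\sqrt n)$ additions. Lines 2 and 3 use $O(\sqrt n\,(h+b+\log n))$ additions, and $h=O(n^{1/4}L)$.

**Theorem 4.1.** *Over any field $K$ of characteristic zero, every $f\in\mathcal P_n$ with $|f|\le2^b$ can be computed with integer constants, at most one division, and*

$$O\big(n^{3/4}\log^{3/2}n+b\sqrt n\big)$$

*additions. In particular, $C_K(n)=O(n^{3/4}\log^{3/2}n)$.*

### 4.2 `Pivot`

We now remove the division, at the price of a larger exponent. We apply the pigeonhole principle to integer combinations of a few fixed polynomials, called *pivots*. The denominator is then an integer $c$ instead of a polynomial $Q$.

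A concentration argument shows that one value of $c$ works for all carries. That is, $c\kappa$ is cheap for every possible carry $\kappa$. We then take $\lambda$ to be a multiple of $c$ in the identity $g=\Phi_\lambda(g)-\lambda\kappa_\lambda(g)$, so nothing has to be divided.

Put $W_m=4m\,2^{h(m)}$.

**Lemma 4.2.** *For each $1\le m\le n$ there is a list of $O(m^{7/8})$ polynomials $u_i\in\mathcal P_m$ with $|u_i|\le W_m$, the pivots of level $m$, with the following property. Given these pivots and the binomials, a program over $\mathbb Z$ computes any $g\in\mathcal P_m$ with $|g|\le W_{2m}$ using $O(m^{7/8}L)$ additions.*

Let $f\in\mathcal P_n$ with $|f|\le1$, and let $m$ be the largest power of two not exceeding $n^{8/15}$.

> **Algorithm 2: `Pivot` (Evaluation Time)**
>
> 1. Compute the binomials. The pivots of level $1$ are constants.
> 2. For $r=1,2,4,\dots,m/2$, write each pivot of level $2r$ as $g+x^rg'$ with $g,g'\in\mathcal P_r$. Compute $g$ and $g'$ from the pivots of level $r$, and combine them.
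> 3. Write $f=\sum_jx^{jm}f_j$ with $f_j\in\mathcal P_m$. Compute each $f_j$ from the pivots of level $m$, and return the sum.

In line 2 we have $|g|,|g'|\le W_{2r}$, so Lemma 4.2 applies.

#### 4.2.1 Complexity Analysis

Round $r$ of line 2 uses $O(r^{7/8}\cdot r^{7/8}L)$ additions, so line 2 uses $O(m^{7/4}L)$ in total. Line 3 uses $O(\frac nm\cdot m^{7/8}L)$. For our choice of $m$, both are $O(n^{14/15}L)$.

**Theorem 4.3.** *Every polynomial of degree less than $n$ with coefficients in $\{-1,0,1\}$ is computed by a program over $\mathbb Z$, without division, with $O(n^{14/15}\log^{3/2}n)$ additions.*

### 4.3 `Digits`

Fix a prime $p$. Implied constants may now depend on $p$. We enlarge the table by allowing exponents up to a power of $n$, so that each factor encodes $\Theta(\log n)$ bits. Put

$$k=\big\lceil\sqrt{n/\log n}\,\big\rceil,\qquad\beta=\lceil n^{1/8}\rceil,\qquad m=\lfloor k\log_p\beta\rfloor,\qquad n'=\lfloor n^{3/4}\rfloor .$$

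The block width is $m=\Theta(\sqrt{n\log n})$.

**Lemma 4.4.** *There are $g_1,\dots,g_k\in\mathbb F_p[x]$, computable together with at most $(p+2)k$ additions and no division, and a polynomial $M$ of degree $m$, with the following property. Every residue modulo $M$ has a representative of degree less than $n'$ that is a sum of three products of nonnegative powers of the $g_i$.*

Let $f\in\mathbb F_p[x]$ have degree less than $n$, and let $s=\lceil n/m\rceil$. During preprocessing, set $f_0=f$. For $j=0,\dots,s-1$, let $T_j$ be the representative of $f_j$ given by Lemma 4.4, and set $f_{j+1}=(f_j-T_j)/M$.

By induction, $\deg f_j\le\max\{n-1-jm,\;n'-m\}$. In particular $\deg f_s<n'$, and

$$f=\sum_{j=0}^{s-1}M^jT_j+M^sf_s. \tag{3}$$

> **Algorithm 3: `Digits` (Evaluation Time)**
>
> 1. If $n$ is below a fixed threshold, use Horner's rule and stop.
> 2. Compute $g_1,\dots,g_k$, and then $T_0,\dots,T_{s-1}$.
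> 3. Compute $M$ and $f_s$ recursively.
> 4. Return the right side of (3).

#### 4.3.1 Complexity Analysis

Let $A(n)$ be the worst-case number of additions. Both recursive calls have degree less than $n'$, so

$$A(n)\le(p+2)k+3s+2A(n')=O\big(\sqrt{n/\log n}\big)+2A(n').$$

For large $n$ we have $2\sqrt{n'/\log n'}\le\frac12\sqrt{n/\log n}$. Induction on $n$ gives the following.

**Theorem 4.5.** *For every fixed prime $p$, every $f\in\mathbb F_p[x]$ of degree less than $n$ can be computed without division using $O(\sqrt{n/\log n})$ additions.*

## 5 Optimality in Positive Characteristic

Lower bounds of the next kind are classical. We prove a version that allows arbitrary constants and divisions in every characteristic.

**Theorem 5.1.** *For every field $K$ there is an $\varepsilon>0$, depending only on its characteristic, such that for large $n$ all but at most $2^{n/2}$ binary polynomials of degree less than $n$ need more than $\varepsilon\sqrt{n/\log n}$ additions.*

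A field of characteristic $p$ contains $\mathbb F_p$. So Theorems 4.5 and 5.1 solve Problem 1 for all such fields.

**Theorem 5.2.** *If $K$ has characteristic $p>0$, then $C_K(n)=\Theta(\sqrt{n/\log n})$, with constants depending only on $p$. Almost all binary polynomials have additive complexity of this order, whether or not divisions are allowed.*

## 6 Conclusion

When only additions are counted, a block index can point into a table of products, and its blocks can have polynomial width. This determines the additive complexity of binary polynomials up to a constant factor in each positive characteristic. In characteristic zero, it lowers the upper bound from $n/\log n$ to $n^{3/4+o(1)}$, and to $n^{14/15+o(1)}$ over $\mathbb Z$ without division.

# APPENDIX

## A Background

We use four standard facts.

**Fejér's inequality.** For every real $\varphi$,
$$\sum_{a=1}^{2k-1}\Big(1-\frac a{2k}\Big)\cos a\varphi\ge-\frac12 .$$

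**Bernstein's inequality.** Every nonzero polynomial $V$ satisfies $\|V'\|\le\deg V\cdot\|V\|$.

**Bounded differences** (McDiarmid, 1989). Let $Y$ be a function of independent random variables. Suppose that changing the $i$-th variable changes $Y$ by at most $d_i$. For $\tau\ge0$, each of $\Pr[Y\ge\mathbb EY+\tau]$ and $\Pr[Y\le\mathbb EY-\tau]$ is at most $\exp(-2\tau^2/\sum_id_i^2)$.

**Irreducible polynomials.** There are at least $p^m/(2m)$ monic irreducible polynomials of degree $m$ over $\mathbb F_p$.

## B Related Work

Borodin and Cook (1976) studied the number of additions needed for specific polynomials. For binary polynomials, Schnorr and Van de Wiele (1980) proved a lower bound of order $\sqrt n/\log n$ with complex constants and divisions. Rivest and Van de Wiele (1979) proved $\Omega(\sqrt{n/\log n})$ for programs over $\mathbb Z$. Theorems 4.1 and 4.3 improve Savage's upper bound in these two models, respectively. Our proof of Theorem 5.1 combines the normal form from this literature with the counting argument of Rónyai et al. (2001).

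Arranging the coefficients in a square matrix is due to Paterson and Stockmeyer (1973). We take our terminology of blocks, indices, and segments from Dehghankar et al. (2024). Tables of all short patterns appear earlier in Lupanov (1956), Arlazarov et al. (1970), Savage (1974), and Liberty and Zucker (2009). All of these save a logarithmic factor.

The closest upper bound is that of Newman (1986). He showed that integers up to $X$ need $(\log X)^{1/2+o(1)}$ additions in the worst case when multiplications are free. Theorem 5.2 is an analogue for polynomials that is tight up to a constant. We do not claim as new the idea of letting one free product stand for a block of digits. The additional difficulty over $\mathbb Z[x]$ is that such products leave an error in every coefficient.

Several tools are also borrowed.

- Proposition 3.4 is the triangularity behind the factorization of a power series into binomials.
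- Fejér weights for products of $1-x^a$ go back to Atkinson (1961). Lemma 3.5 is a variant of a random construction of Bourgain and Chang (2018).
- The pigeonhole step of `Ratio` follows Thue's lemma and the identity $F=(S-S)/(S-S)$ for large subsets $S$ of a finite field $F$.
- The choice of pivots imitates the choice of a maximal dissociated set (see Tao and Vu, 2006).
- The last step of Lemma 4.4 is a weak form of a theorem of Hart and Iosevich (2008).

## C Proofs

**Lemma 3.5.** *With probability at least $1-\delta$, a random entry of width $k\ge2$ satisfies $\|V\|\le16\sqrt k\,e^\tau$, where $\tau=\ln k\cdot\sqrt{\frac{3k}2\ln(16k^2/\delta)}$.*

*Proof.* Put $\xi_a=0$ for $a\ge k$, so that $\mathbb E(\xi_a+\omega_a)=w_a$ for $1\le a<2k$. Let $\rho=1-1/k$. For $|z|=1$,

$$|1-\rho z|^2=(1-\rho)^2+\rho|1-z|^2\ge\rho|1-z|^2 .$$

The entry has fewer than $3k$ factors, and $\rho^{-3k/2}\le8$ because $\rho^k\ge1/4$. Hence

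$$|V(z)|\le8e^{Y(z)},\qquad\text{where}\quad Y(z)=\sum_{a=1}^{2k-1}(\xi_a+\omega_a)\ln|1-\rho z^a| .$$

Write $z=e^{\mathrm i\theta}$. Expanding the logarithm and applying Fejér's inequality gives

$$\mathbb EY(z)=-\sum_{r\ge1}\frac{\rho^r}r\sum_{a=1}^{2k-1}w_a\cos(ar\theta)\le\frac12\sum_{r\ge1}\frac{\rho^r}r=\frac12\ln k .$$

Since $1/k\le|1-\rho z^a|\le2$, each of the fewer than $3k$ random bits changes $Y(z)$ by at most $\ln k$. By bounded differences,

$$\Pr\big[Y(z)\ge\tfrac12\ln k+\tau\big]\le\exp\Big(-\frac{2\tau^2}{3k\ln^2k}\Big)=\frac\delta{16k^2}.$$

Thus, with probability at least $1-\delta$, we have $|V(z)|\le8\sqrt k\,e^\tau$ at all $16k^2$-th roots of unity.

Every point of the circle is within arc length $\pi/(16k^2)$ of such a root. By Bernstein's inequality, $V$ changes along that arc by at most $\frac{\pi}{16k^2}\cdot\frac52k^2\|V\|<\frac12\|V\|$. So $\|V\|$ is at most twice the maximum of $|V(z)|$ over these roots. $\square$

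**Theorem 3.6.** *Every $g\in\mathcal P_N$ is congruent modulo $\lambda$ to a sum $\Phi_\lambda(g)$ of the values of two indices, with $|\Phi_\lambda(g)|\le\lambda2^{h(N)-1}$.*

*Proof.* Choose an index at random, with uniform $\nu_j$ and random entries $V_{ij}$, all independent. Let $\Psi$ be its value.

*Size.* There are at most $\ell N\le4n^2$ entries, each of width at most $\sqrt N$. Apply Lemma 3.5 with $\delta=1/(16n^2)$. With probability at least $3/4$, all entries satisfy $\|V_{ij}\|\le2^{O(N^{1/4}L)}$.

The sum (1) has $O(n^2)$ terms, and its scalars lie in $[0,\lambda)$. For a large enough absolute constant $C$, we therefore have

$$\Pr\big[\,|\Psi|\le\lambda2^{h(N)-2}\,\big]\ge\tfrac34. \tag{4}$$

*Distribution modulo $\lambda$.* Condition on all offsets, and expose the other variables position by position. At position $t_j$, expose $\nu_j$. At position $t_j+a$ with $1\le a<k_j$, expose the $a$-th pattern bits $\xi^{(ij)}_a$ of $V_{0j},\dots,V_{\ell-1,j}$. Blocks after $j$ do not affect these positions, and blocks before $j$ are already fully exposed.

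The coefficient of $x^{t_j}$ in $\Psi$ is $\nu_j$ plus a known integer. It is therefore uniform modulo $\lambda$.

By Proposition 3.4, the coefficient of $x^{t_j+a}$ is congruent to a known integer minus $\sum_i2^i\xi_a^{(ij)}$. This sum is uniform on $\{0,\dots,2^\ell-1\}$. So each residue has conditional probability at most

$$\frac1\lambda+2^{-\ell}\le\frac1\lambda\Big(1+\frac1{4N}\Big).$$

Multiplying over all $N$ positions, $\Psi$ takes each value in the group $G=\mathcal P_N/\lambda\mathcal P_N$ with probability at most $e^{1/4}/|G|$.

*Covering.* Let $S\subseteq G$ be the set of classes that contain the value $\Psi$ of an index with $|\Psi|\le\lambda2^{h(N)-2}$. By (4),

$$|S|\ge\tfrac34e^{-1/4}|G|>\tfrac12|G| .$$

For every $g\in G$, the sets $S$ and $g-S$ must then intersect. Hence $g\in S+S$. $\square$

**Lemma 4.2.** *There are $O(m^{7/8})$ pivots $u_i\in\mathcal P_m$ with $|u_i|\le W_m$ such that, given the pivots and the binomials, a program over $\mathbb Z$ computes any $g\in\mathcal P_m$ with $|g|\le W_{2m}$ using $O(m^{7/8}L)$ additions.*

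*Proof.* Put

$$h=h(m),\qquad R=2^{\lceil m^{3/8}L\rceil},\qquad s=\Big\lfloor\frac{(h+1)m}{\log R}\Big\rfloor,\qquad\lambda_0=(s+1)RW_m .$$

Then $s=O(m^{7/8})$. Both $\log\lambda_0$ and $\log(RW_{2m})$ are $O(m^{3/8}L)$, so every modulus used below is at most $2^n$. Let $\mathcal X$ be the set of polynomials in $\mathcal P_m$ with coefficients in $[0,W_m)$.

*Choosing the pivots.* Call a list $u_1,\dots,u_t\in\mathcal X$ with $t\le s+1$ *separated* if distinct vectors $(c_i)\in\{0,\dots,R-1\}^t$ give sums $\sum_ic_iu_i$ in distinct $(m,\lambda_0)$-segments. These sums have coefficients in $[0,\lambda_0]$, so their segments are defined.

The empty list is separated. No list of length $s+1$ is separated, by Proposition 3.8 and the inequality $R^{s+1}>2^{(h+1)m}$. Let the pivots be a longest separated list $u_1,\dots,u_t$. Then $t\le s$.

For any $y\in\mathcal X$, the list $u_1,\dots,u_t,y$ is not separated. So two of its coefficient vectors give sums in one segment. These vectors differ in the coefficient of $y$, because the pivots are separated. Subtracting, we find integers $c_i$ and $1\le c(y)<R$ such that

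$$c(y)\,y+\sum_{i=1}^tc_iu_i$$

is a difference of two members of one segment. By Proposition 3.8, $c(y)\,y$ can be computed with

$$O\big(\sqrt m\log(2m\lambda_0)\big)+s=O(m^{7/8}L)$$

additions.

*Fixing the multiplier.* Some value $c$ occurs as $c(y)$ on a set $\mathcal Y\subseteq\mathcal X$ of density at least $1/R$. For uniform $y\in\mathcal X$, let $d(y)$ be the least number of coefficients that must be changed to move $y$ into $\mathcal Y$. Changing one coefficient of $y$ changes $d(y)$ by at most one. By bounded differences,

$$\frac1R\le\Pr[d=0]\le\exp\big(-2(\mathbb Ed)^2/m\big).$$

Hence $\mathbb Ed\le\sqrt{m\ln R}$. By Markov's inequality, the set

$$\mathcal Y'=\{y\in\mathcal X:\ d(y)\le4\sqrt{m\ln R}\}$$

has density at least $3/4$.

Now let $\kappa\in\mathcal P_m$ satisfy $|\kappa|<2^h$. For uniform $y\in\mathcal X$, consider the three events

$$y\notin\mathcal Y',\qquad y+\kappa\notin\mathcal X,\qquad y+\kappa\in\mathcal X\setminus\mathcal Y' .$$

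The first and third have probability at most $1/4$. The second has probability at most $m2^h/W_m=1/4$. So there is a $y$ with $y,\,y+\kappa\in\mathcal Y'$.

It follows that $\kappa=y_1-y_2+e$, where $y_1,y_2\in\mathcal Y$ and $e$ has at most $8\sqrt{m\ln R}=O(m^{7/8}L)$ nonzero terms. Therefore $c\kappa=cy_1-cy_2+ce$ can be computed with $O(m^{7/8}L)$ additions.

*Absorbing the multiplier.* Let $g\in\mathcal P_m$ with $|g|\le W_{2m}$, and put $\lambda=cW_{2m}$. Since $|g|\le\lambda$, the carry $\kappa=\kappa_\lambda(g)$ is defined, and $|\kappa|<2^h$ by (2). We have

$$g=\Phi_\lambda(g)-W_{2m}\cdot(c\kappa).$$

The first term costs $O(\sqrt m\log(2m\lambda))=O(m^{7/8}L)$ additions by Proposition 3.8. The second was bounded above. All constants are integers, and no division occurs. $\square$

**Lemma 4.4.** *There are $g_1,\dots,g_k\in\mathbb F_p[x]$, computable with at most $(p+2)k$ additions, and a polynomial $M$ of degree $m$, such that every residue modulo $M$ has a representative of degree less than $n'$ that is a sum of three products of powers of the $g_i$.*

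*Proof.* *The factors.* Let $d=\lceil\log_pk\rceil$. For large $n$, there are at least $p^{2d}/(4d)\ge k$ monic irreducible polynomials of degree $2d$. Let $g_1,\dots,g_k$ be distinct ones.

Compute all $p^d\le pk$ polynomials of degree less than $d$. Each costs at most one addition, since it can be obtained by adding a monomial to an earlier one. Each $g_i$ has the form $x^{2d}+x^dg+g'$ with $\deg g,\deg g'<d$, so it costs two more additions.

*The modulus.* Let

$$\mathcal U=\Big\{\prod_ig_i^{e_i}:\ 0\le e_i<\beta\Big\},\qquad q=p^m .$$

By unique factorization, $|\mathcal U|=\beta^k\ge q$. The members of $\mathcal U$ have degree at most $D=2dk\beta=O(n^{5/8}\sqrt{\log n})$. For large $n$, we have $2D<n'$ and $2D+1<q^{1/6}$.

Choose $U,U'\in\mathcal U$ and a monic irreducible $M$ of degree $m$ uniformly and independently. A nonzero difference $U-U'$ has at most $D/m$ monic irreducible factors of degree $m$. Therefore

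$$\Pr[\,M\text{ divides }U-U'\,]\le\frac1q+\frac{D/m}{q/(2m)}=\frac{2D+1}q .$$

Fix an $M$ for which this bound holds over the choice of $U,U'$. Let $S$ be the image of $\mathcal U$ in the field $F=\mathbb F_p[x]/(M)$. A distribution supported on $S$ has collision probability at least $1/|S|$. Hence $|S|\ge q/(2D+1)>q^{5/6}$.

*Covering.* For an additive character $\psi$ of $F$, let $\Gamma(\psi)=\sum_{a,b\in S}\psi(ab)$. If $\psi$ is nontrivial, Cauchy–Schwarz and orthogonality give

$$|\Gamma(\psi)|^2\le|S|\sum_{a\in F}\Big|\sum_{b\in S}\psi(ab)\Big|^2=q|S|^2 .$$

For $r\in F$, the number of solutions of $a_1b_1+a_2b_2+a_3b_3=r$ in $S^6$ is thus

$$\frac1q\sum_\psi\psi(-r)\Gamma(\psi)^3\ge\frac{|S|^6}q-q^{3/2}|S|^3>0 .$$

Lift a solution to $\mathcal U^6$. This gives a representative of $r$ of the required form, with degree at most $2D<n'$. $\square$

**Theorem 5.1.** *All but at most $2^{n/2}$ binary polynomials of degree less than $n$ need more than $\varepsilon\sqrt{n/\log n}$ additions over $K$.*

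*Proof.* We count the nonzero binary $f$ of degree less than $n$ that have a program with at most $t$ additions, where $1\le t\le n$.

*Normal form.* Steps whose result is zero can be removed without increasing the number of additions. Let $g_0=x$, and let $g_1,g_2,\dots$ be the results of the additions. Every intermediate result is a nonzero constant times a product of integer powers of the $g_i$ computed so far.

Let $\eta$ be transcendental over $K$. Put $K'=K(\eta)$ and $z=x-\eta$. A nonzero $g\in K(x)$ has no zero or pole at $\eta$, so $\hat g=g/g(\eta)$ lies in $1+zK'[[z]]$. We obtain $\hat g_0=1+z/\eta$ and

$$\hat g_i=c_i\prod_{j<i}\hat g_j^{\,a_{ij}}+(1-c_i)\prod_{j<i}\hat g_j^{\,b_{ij}}\quad(1\le i\le t),\qquad f=c_0\prod_{j\le t}\hat g_j^{\,e_j}.$$

There are $t+1$ scalars $c_i\in K'$ and $(t+1)^2$ integer exponents. Shorter programs are padded with zero exponents.

*Degrees.* Expand each power as $u^a=\sum_{l\ge0}\binom al(u-1)^l$. Only the terms with $l\le r$ contribute to the coefficient of $z^r$. We choose variables according to the characteristic.

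- In characteristic zero, regard both the scalars and the exponents as variables. There are $v=(t+1)(t+2)$ of them.
- In characteristic $p$, let $q<pn$ be the least power of $p$ with $q\ge n$. Every $u\in1+zK'[[z]]$ satisfies $u^q\equiv1\pmod{z^n}$, so the exponents matter only modulo $q$. Fix one of the at most $(pn)^{(t+1)^2}$ choices of exponents, and regard only the $v=t+1$ scalars as variables.

In either case, the coefficient of $z^r$ in $\hat g_i$ is a polynomial of degree at most $2ir$ in the variables. This follows by induction on $i$. For $r\ge1$, taking powers and products gives degree at most $2(i-1)r+r$, and the factor $c_i$ adds $1\le r$. For $r=0$, the coefficient is $1$.

The first $n$ Taylor coefficients of $f$ therefore have degree at most $\Delta=(2t+1)n$. Since $\deg f<n$, the ordinary coefficients of $f$ are fixed $K'$-linear combinations of them. So the coefficient vector of $f$ lies in the image of a polynomial map $H:K'^v\to K'^n$ of degree at most $\Delta$. One map suffices in characteristic zero, and $(pn)^{(t+1)^2}$ maps suffice in characteristic $p$.

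*Counting.* For each binary vector $y$ in the image of $H$, form the polynomial

$$\prod_{i:\,y_i=1}H_i\prod_{i:\,y_i=0}(1-H_i).$$

It equals $1$ at a preimage of $y$, and $0$ at the preimages of all other binary vectors. These polynomials are thus linearly independent. They have degree at most $n\Delta$ in $v$ variables, so there are at most $(n\Delta+1)^v$ of them.

In total, at most $2^{O(t^2\log n)}$ binary polynomials, including zero, can be computed with $t$ additions. For $t=\lfloor\varepsilon\sqrt{n/\log n}\rfloor$ and small enough $\varepsilon$, this is at most $2^{n/2}$. $\square$

## D Discussion

### D.1 Advantages

- All three algorithms are exact, and their total number of operations is polynomial in $n$.
- The programs of Theorem 4.3 are identities in $\mathbb Z[x]$. They can be run on any element of any ring, including a matrix.
- Theorem 4.1 allows coefficients of $O(n^{1/4}\log^{3/2}n)$ bits at no additional asymptotic cost.

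### D.2 Limitations

- We do not determine $C_K(n)$ in characteristic zero. It lies between $n^{1/2-o(1)}$ and $n^{3/4+o(1)}$. Our exponent $3/4$ arises because an entry of width $k$ has degree about $k^2$ and coefficients of about $\sqrt k$ bits.
- Over $\mathbb C$, a lower bound of larger order than $\sqrt n$ must distinguish exact computation from approximation. With $B$ and $m$ as in Section 2.3, and rows and columns numbered from zero,
$$f=\lim_{\epsilon\to0}\ \sum_{i=0}^{m-1}x^{im}\,\frac{\prod_{j:\,B[i,j]=1}(1+\epsilon x^j)-1}{\epsilon}.$$
For each $\epsilon\ne0$, the expression inside the limit uses at most $3\lceil\sqrt n\rceil$ additions.
- As usual for programs with division, `Ratio` computes an identity in $K(x)$. It cannot be run at the finitely many roots of $Q$.
- Our indices are shown to exist by counting. This is all that Problem 1 requires, but we do not know how to find them in polynomial time.
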